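# Self-bounding is not free: separating i.i.d. from stochastically constrained losses in episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds algorithms for episodic MDPs, such as that of Jin, Huang and Luo (2021), have $\tilde O(\sqrt T)$ regret against adversarial losses and polylogarithmic regret under a self-bounding condition that generalizes i.i.d. losses. For multi-armed bandits, this generality costs only a constant factor. We show that for MDPs it can cost a factor of nearly the number of states. On a two-step MDP with about $n$ states, $n$ actions and gaps of order $\epsilon$, an adversarially robust algorithm achieves asymptotic regret $O(n\ln n\cdot\ln T/\epsilon)$ on i.i.d. losses. If the mean loss may move within the same class, every robust algorithm suffers $\Omega(n^2\ln T/(\epsilon\ln n))$. Without robustness, this movement is free. For bounded horizon and known transition, no MDP has a larger separation, up to logarithmic factors and gap-independent terms.

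## 1 Introduction

We consider episodic Markov Decision Processes (MDPs) with bandit feedback over $T$ episodes. Extending Jin and Luo (2020) to unknown transitions, Jin, Huang and Luo (2021), henceforth JHL, gave one algorithm with $\tilde O(\sqrt T)$ regret for adversarial losses and $O(\ln^2T)$ regret for stochastic ones. Their stochastic world is defined by a single inequality, Condition (1) below, so it allows dependent and non-identically distributed losses. They close by asking for better bounds and for finer notions of gap.

For multi-armed bandits, the corresponding condition is as easy as the i.i.d. case, up to a constant (Zimmert and Seldin, 2021). One might therefore expect a sufficiently fine gap function to give the best i.i.d. rate for MDPs as well.

We show that it does not. We construct an MDP with $n+3$ states and $n+1$ actions, and a convex class $\mathcal K_\epsilon$ of mean losses. All of them have the same optimal policy and satisfy JHL's condition with constant gap $\epsilon$ and no corruption. The best worst-case coefficient of $(\ln T)/\epsilon$ on this class is as follows.

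| | Fixed mean (i.i.d.) | Time-varying mean |
|---|---|---|
| No adversarial guarantee | $\Theta(n)$ | $\Theta(n)$ |
| $\tilde O(\sqrt T)$ adversarial regret | $O(n\ln n)$ | $\Omega(n^2/\ln n)$ |

Algorithms in the first row must still have polylogarithmic regret on other stochastic environments. Robustness and non-stationarity are thus each nearly free, but together they cost a factor of nearly $n$.

The lower bound uses an oblivious adversary, as in JHL, and holds even with known transition. The upper bounds hold with unknown transition. JHL's known-transition bound is $O(n^2\ln T/\epsilon)$ here. So in its stated generality it can be improved on this MDP by at most a factor of order $\ln n$, whichever gap function is used. For i.i.d. losses it can be improved by a factor of order $n/\ln n$.

**Techniques.** A robust learner must recheck its favorite policy at every time scale. With i.i.d. losses, it suffices to check that nothing has changed, and random spot checks do this cheaply. Under the general condition, harmless changes must be tolerated. In our MDP, the learner must then estimate how many states contain a good action, which resembles estimating a support size. We prove this hard by moment matching. The main difficulty is that samples are noisy and adaptively chosen. We handle it by bounding the acceptance probability of any adaptive procedure at complex values of a prior parameter (Section 3).

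**Related work.** Dann, Wei and Zimmert (2023) and Li, Tsuchiya and Yamanishi (2026a,b) improve JHL's upper bounds. All these bounds are at least of order $n^2\ln T/\epsilon$ on our class. The lower bounds of Dann et al. (2021) and Ito et al. (2025) use i.i.d. instances, and by the table no such bound can exceed order $n\ln T/\epsilon$ here. For linear bandits, Lee et al. (2021) and Zhao and Tan (2026) combine robustness with nearly instance-optimal regret. The closest separation we know is that of Amir et al. (2022), which relies on switching costs.

Our geometric blocks come from Auer and Chiang (2016). Moment matching for support size is used by Valiant and Valiant (2011) and, with Chebyshev polynomials, by Wu and Yang (2019). The contrast between testing and tolerant testing is due to Parnas, Ron and Rubinfeld (2006). Our algorithm uses the test-and-switch design of Bubeck and Slivkins (2012) and divides effort across scales in the manner of Levin (1987).

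## 2 Preliminaries

An MDP has state layers $S_0=\{s_0\},\dots,S_L=\{s_L\}$, actions $A$, and a fixed transition $P$ between consecutive layers. Losses $\ell_t:S\times A\to[0,1]$ are chosen in advance. In episode $t$, the learner runs a policy $\pi_t$ and observes its trajectory and the losses along it. Let $q^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$, and write $\ell(\pi)=\langle q^\pi,\ell\rangle$. The regret is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(\pi)\big).$$
Every $q^\pi$ is a convex combination of those of deterministic policies. We assume $T\ge3$.

**The two worlds.** An algorithm is *$R$-robust on $P$* if $\mathrm{Reg}_T(\pi)\le R$ for all policies and all loss sequences. JHL's stochastic condition asks for a deterministic $\pi^\star$, positive gaps $\Delta$ and a number $C$ with
$$\mathrm{Reg}_T(\pi^\star)\ge\mathbb E\sum_t\sum_s\sum_{a\ne\pi^\star(s)}q^{\pi_t}(s,a)\Delta(s,a)-C.\tag{1}$$
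We use a special case: the losses are independent across episodes, and their means $\mu_t$ satisfy
$$\mu_t(\pi)-\mu_t(\pi^\star)\ge\sum_s\sum_{a\ne\pi^\star(s)}q^\pi(s,a)\Delta(s,a)\qquad\text{for all }t,\pi.\tag{2}$$
This implies (1) with $C=0$ for every learner.

**Known upper bounds.** We use two results.

- JHL (Theorem 4.1.2) give an algorithm $\mathcal B$ that does not know $P$. It is $\tilde O(\mathrm{poly}(L,|S|,|A|)\sqrt T)$-robust on every $P$, and under (2) its regret is at most $\mathrm{poly}(L,|S|,|A|)\ln^2T/\Delta_{\min}$.
- For known $P$, Dann, Wei and Zimmert (2023, Theorem 1) give an $\tilde O(\sqrt T)$-robust algorithm whose regret under (2) is $O\big(L^2\sum_{s}\sum_{a\ne\pi^\star(s)}1/\Delta(s,a)+\mathrm{poly}(L,|S|,|A|)\big)\ln T$.

The guarantees of $\mathcal B$ also hold if it is started at a stopping time. To see this, extend the remaining losses to length $T$, by zeros in the adversarial case and by fresh draws from the last distribution under (2).

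## 3 Warm-up for a Single State: A Growth Bound for Adaptive Sampling

Consider $n$ coins. Each is independently *good* with probability $w$. Good coins have mean $\frac12-\delta$, where $\delta\le\frac14$, and the others have mean $\frac12$. A randomized procedure makes at most $m$ adaptively chosen tosses, then accepts or rejects. Let $f(w)$ be its acceptance probability.

**Lemma 3.1.** The function $f$ is a polynomial. For $0<r\le\frac1{16}$ and every complex $w$ with $|w|\le r$,
$$|f(w)|\le\exp(100\,r\delta^2m).$$

Thus $f$ grows like a polynomial of degree $O(\delta^2m)$, however the tosses are allocated. Its Taylor tail near zero is therefore small, and the procedure cannot distinguish two priors on $w$ whose low moments agree. The proof is in Appendix A.1.

## 4 Main Construction, Algorithm and Results

**The MDP.** Let $L=2$, $A=\{0,\dots,n\}$ and $S_1=\{u_0,\dots,u_n\}$, with $n\ge2$. We call $u_1,\dots,u_n$ *leaves*. Under the transition $P^\circ$, action $0$ at $s_0$ leads to $u_0$, and every other action leads to a uniformly random leaf.

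Let $\pi^\star$ always play $0$. A deterministic policy $\pi$ *deviates* if $\pi(s_0)\ne0$ or $\pi(u_0)\ne0$. For $\epsilon\le\frac1{32}$, define
$$\mathcal K_\epsilon=\big\{\mu:\ \|\mu-\tfrac12\|_\infty\le8\epsilon,\ \ \mu\text{ satisfies (2) on }P^\circ\text{ with }\pi^\star\text{ and }\Delta\equiv\epsilon\big\}.$$
For $\mu\in\mathcal K_\epsilon$, every deviating policy has $\epsilon\le\mu(\pi)-\mu(\pi^\star)\le32\epsilon$.

**Spot checks with random ranks.** Our algorithm learns a baseline once, and then plays $\pi^\star$ while watching for changes. At each leaf it orders the actions randomly and watches later ones less closely. A change that matters is either large somewhere, or widespread enough to affect an early action.

Let $\eta=\epsilon/(3C_0+100)$, where $C_0$ is the universal constant of Lemma B.2. Let $G=\mathrm{poly}(n)\ln^2T/\epsilon\ge2$ bound the regret of $\mathcal B$ on $\mathcal K_\epsilon$. Set
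$$\iota=4\ln\big(20(n+2)^2\big),\qquad h_{\min}=\lceil10n\iota/\eta^2\rceil,\qquad h_1=2^{\lceil\log_2G\rceil}h_{\min}.$$
Call $P$ *close* if each $P(\cdot|s_0,a)$ is within total variation $\eta$ of $P^\circ(\cdot|s_0,a)$, and $P(u|s_0,1)\ge\frac1{2n}$ for every leaf $u$. To *hand over* means to run $\mathcal B$ for all remaining episodes.

**Algorithm 1** (inputs $n,\epsilon,T$).

1. Test whether $P$ is close, and hand over if the test fails. Then compute a baseline $\hat\mu\in\mathcal K_\epsilon$. Both procedures are given in Lemma B.1.
2. Starting with $h=h_1$, run at most $J=\lceil20\ln T\rceil$ blocks. A block has planned length $h$ and proceeds as follows.
   - Independently at each leaf, assign the ranks $1,\dots,n+1$ to the actions uniformly at random. All pairs at $s_0$ and $u_0$ get rank $1$. Put $p=\iota/(\eta^2h)$. For a state-action pair $i$ of rank $\rho_i$, put $p_i=p/\rho_i^2$ and $\theta_i=\rho_i\eta h$.
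   - In each episode, independently choose at most one *probe*. Each pair at $s_0$ or $u_0$ is probed with probability $p$, using action $0$ to reach $u_0$. For each rank $\rho$, with probability $np/\rho^2$, play action $1$ and probe the action of rank $\rho$ at the leaf reached. Otherwise play $\pi^\star$.
   - Let $\hat D(i)$ be the sum of $(\hat\mu(i)-\ell_t(i))/p_i$ over this block's probes of $i$. A probe that misses $u_0$, or misses the leaves, records nothing. *Abort* the block as soon as $|\hat D(i)|\ge2\theta_i$ for some $i$ with $\theta_i\le h$.
   - Double $h$ after a completed block, and halve it after an aborted one.
3. Hand over if $h<h_{\min}$, if the $J$ blocks are used up, or if an episode of $\pi^\star$ misses $u_0$.

The total probe probability is at most $5np\le\frac12$, so the algorithm is well defined.

### 4.1 Main Separation Results

**Theorem 4.1.1 (Robustness and time-varying means).** There are universal constants $c,n_0>0$ such that the following holds for $n\ge n_0$. Every algorithm that is $R$-robust on $P^\circ$, even one given $P^\circ$, $\pi^\star$ and $\epsilon$, has
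$$\mathrm{Reg}_T(\pi^\star)\ge\frac{c\,n^2}{\epsilon\ln n}\,\ln\frac{\epsilon T}{100(R+n^2/\epsilon)}$$
on some sequence of independent Bernoulli losses whose means lie in $\mathcal K_\epsilon$ and change at most $\log_{32}T$ times.

The proof also gives this bound for identically distributed but dependent losses satisfying (1) with $\Delta\equiv\epsilon$ and $C=0$. Dropping either half of "i.i.d." is therefore enough.

**Theorem 4.1.2 (Robustness alone).** On every transition, Algorithm 1 has both guarantees of $\mathcal B$, up to an additive $\mathrm{poly}(n,1/\epsilon)\ln^2T$. On $P^\circ$ with i.i.d. losses whose mean lies in $\mathcal K_\epsilon$, its regret is
$$O\Big(\frac{n\ln n}{\epsilon}\ln T+\frac{n^2}{\epsilon}\ln\frac{n\ln T}{\epsilon}\Big).$$

**Theorem 4.1.3 (Time-varying means alone).** There is an algorithm with inputs $n,\epsilon,T$ that has $O(\ln^2T)$ regret under (2), for every fixed transition, optimal policy and gap function. On $P^\circ$ with independent losses whose means lie in $\mathcal K_\epsilon$, its regret is $O\big((n\ln T+n^2\ln n)/\epsilon\big)$.

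The remaining entry of the table, $\Omega(n)$, is the bound of Lai and Robbins (1985) for the actions at $u_0$. Because of the additive term in Theorem 4.1.2, the full separation appears only once $\ln T$ is at least of order $n$.

Next we show that refining the gap function cannot remove the separation.

**Corollary 4.1.4.** Let $n\ge n_0$ and $\epsilon\le2^{-10}$. Let $(\pi',\Delta')$ be any policy and gap function with which some $\mu\in\mathcal K_\epsilon$ satisfies (2) on $P^\circ$. Suppose that, for all large $T$, an algorithm is $T^{3/4}$-robust on $P^\circ$ and has regret at most $\Phi\ln T$ whenever (2) holds with $(\pi',\Delta')$. Then $\Phi=\Omega(n^2/(\epsilon\ln n))$.

Finally, the separation cannot be more than linear in $|S|$.

**Theorem 4.1.5.** Fix any known $P$, any deterministic $\pi^\star$, and gaps $\Delta(s,a)\in(0,\frac14]$ for $a\ne\pi^\star(s)$, with $\Delta(s,\pi^\star(s))=0$. Suppose that, for all large $T$, some $T^{3/4}$-robust algorithm has regret at most $\Phi\ln T$ on independent Bernoulli losses with means $\frac12+\Delta$. Then an $\tilde O(\sqrt T)$-robust algorithm has regret
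$$O\big(L^2|S|\Phi+\mathrm{poly}(L,|S|,|A|)\big)\ln T$$
on every sequence satisfying (2) with $(\pi^\star,\Delta)$.

## 5 Analysis Sketch

For the lower bound (Appendix A), entering the leaves costs $6\epsilon$ and a good leaf action saves $8\epsilon$. Entering is unprofitable if at most half of the leaves have a good action, and profitable if at least $7/8$ do. We redraw the good actions in geometrically growing blocks. By Lemma 3.1, distinguishing the two cases takes about $n/(\epsilon^2\ln n)$ visits to some leaf. The learner cannot choose its leaf, so it must enter $n$ times that often, in each of $\Omega(\ln T)$ blocks.

For the upper bound (Appendix B), a fixed competitor gains only $O(\eta h)$ in expectation over its baseline before a block ends. A completed block puts $\pi^\star$ about $\epsilon h$ further ahead according to the baseline. The doubling and halving rule lets completed blocks pay for aborted ones, so a constant false-alarm probability is affordable. Appendix C proves Theorem 4.1.5.

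## 6 Conclusions

For robust learners, JHL's stochastic world can be harder than the i.i.d. world by a factor of order $|S|/\ln^2|S|$. Reaching the robust i.i.d. rate therefore requires using stationarity, beyond what Condition (1) expresses. Our bounds leave a factor $\ln n$ open in each entry of the table's second row. They also rely on bandit feedback, and we do not know whether a separation exists with full information and unknown transition.

## Appendix A: The Lower Bound

### A.1 Proof of Lemma 3.1

Let $Q$ be the law of the experiment when no coin is good. Let $\Lambda_a$ be the likelihood ratio, good against not good, of the observed tosses of coin $a$. Averaging the likelihood over the set of good coins gives
$$f(w)=\mathbb E_Q\Big[\mathbf 1\{\text{accept}\}\prod_a\big(1+w(\Lambda_a-1)\big)\Big],\tag{3}$$
which is a polynomial.

Fix $|w|\le r$ and define
$$\gamma=16r\le1,\qquad\beta=\frac{\gamma+\operatorname{Re}w}{1+2\gamma}\in[0,\tfrac12],\qquad\phi(\Lambda)=(1-\beta)\Lambda^{-\gamma}+\beta\Lambda^{1+\gamma}.$$
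We first show that $\phi$ dominates each factor in (3). Write $\Lambda=1+x$ with $x>-1$. We have $\Lambda^{-\gamma}\ge1-\gamma\ln\Lambda$, $\Lambda^{1+\gamma}\ge1+(1+\gamma)x$, and $x-\ln(1+x)\ge\frac14\min\{x^2,|x|\}$. Hence
$$\phi(\Lambda)\ge1+x\operatorname{Re}w+(1-\beta)\gamma\big(x-\ln(1+x)\big)\ge1+x\operatorname{Re}w+2r\min\{x^2,|x|\}.$$
On the other hand, $|z|\le(1+|z|^2)/2$ and the triangle inequality give
$$|1+wx|\le1+x\operatorname{Re}w+\min\{r^2x^2/2,\ 2r|x|\}\le\phi(\Lambda).$$

Under $Q$, a toss multiplies one $\Lambda_a$ by a factor $Z$ that is conditionally uniform on $\{1\pm2\delta\}$. Jensen's inequality, applied under $Q$ and under the law tilted by $Z$, gives
$$\mathbb EZ^{-\gamma}\le(\mathbb EZ^{-1})^\gamma\le e^{6\gamma\delta^2},\qquad\mathbb EZ^{1+\gamma}\le(\mathbb EZ^2)^\gamma\le e^{6\gamma\delta^2}.$$
So $\prod_a\phi(\Lambda_a)$ starts at $1$, and each toss multiplies it by at most $e^{6\gamma\delta^2}$ in conditional expectation. By (3), $|f(w)|\le e^{96r\delta^2m}$. ∎

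### A.2 Two Priors

Set
$$k=\lceil\log_2(100n)\rceil,\qquad b=\frac{9k^2}{n},\qquad m=\Big\lfloor\frac{n}{4\cdot10^5\,k\epsilon^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{nm}2\Big\rfloor.$$
Choose $n_0$ so that, for all $n\ge n_0$ and $\epsilon\le\frac1{32}$, we have $b\le\frac1{64}$, $ne^{-m/6}\le0.01$ and $e^{-n/100}\le0.01$.

**Lemma A.1.** There are distributions $\nu_0$ on $[0,b]$ and $\nu_1$ on $[3/n,b]$ whose first $k$ moments agree, with $\nu_0(\{0\})\ge0.6$.

*Proof.* Let $y_j=\cos(j\pi/k)$ for $0\le j\le k$, and let $y^*=-1-k^{-2}$. Lagrange interpolation gives weights $\alpha_j$ with $g(y^*)=\sum_j\alpha_jg(y_j)$ for all polynomials $g$ of degree at most $k$. The weights sum to $1$, and they alternate in sign because $y^*\notin[-1,1]$. Taking $g$ to be the Chebyshev polynomial, for which $g(y_j)=(-1)^j$, gives
$$\sum_j|\alpha_j|=\cosh\big(k\operatorname{arccosh}(1+k^{-2})\big)\le\cosh\sqrt2<2.2.$$
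The measures $\delta_{y^*}+\sum_j\alpha_j^-\delta_{y_j}$ and $\sum_j\alpha_j^+\delta_{y_j}$ therefore have equal moments up to order $k$, and common mass at most $1.6$. Normalize them and apply the map $y\mapsto\frac3n\big(1+k^2(1+y)\big)$. ∎

**Lemma A.2.** Let $\delta=8\epsilon$. Any procedure as in Section 3 with at most $m$ tosses satisfies $|\int f\,d\nu_0-\int f\,d\nu_1|\le\frac1{100n}$.

*Proof.* Take $r=4b$. Then $100r\delta^2m\le0.576k$, so Lemma 3.1 gives $|f|\le2^k$ on the circle of radius $r$. By Cauchy's estimate, the terms of degree above $k$ sum to at most $2^k\sum_{j>k}4^{-j}=2^{-k}/3$ in absolute value on $[0,b]$. The other terms have equal integrals. ∎

For $e\in\{0,1\}$, draw a matrix $x\in\{0,1\}^{n\times n}$ with independent rows: each row draws $w\sim\nu_e$ and then has i.i.d. Bernoulli$(w)$ entries. Let $F(x)$ be the fraction of nonzero rows. Its mean is at most $0.4$ for $e=0$, and at least $1-e^{-3}>0.95$ for $e=1$.

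Let $X_0$ be the first law conditioned on $F\le\frac12$, and $X_1$ the second conditioned on $F\ge\frac78$. By Hoeffding's inequality, each conditioning changes the law by at most $e^{-n/100}\le0.01$ in total variation.

Define $\mu_x(s,0)=\frac12$ for all $s$, and for $a,j\ge1$,
$$\mu_x(s_0,a)=\tfrac12+6\epsilon,\qquad\mu_x(u_0,a)=\tfrac12+\epsilon,\qquad\mu_x(u_j,a)=\tfrac12-8\epsilon x_{ja}.$$
Then $\mu_x(\pi^\star)=1$, and the best policy that enters the leaves has loss $1+6\epsilon-8\epsilon F(x)$. This gives two facts.

- If $F(x)\le\frac12$, entering costs at least $2\epsilon$. An episode has only two actions, so $\mu_x\in\mathcal K_\epsilon$. All policy losses lie in $[1,1+6\epsilon]$.
- If $F(x)\ge\frac78$, action $0$ at $s_0$ is suboptimal by at least $\epsilon$.

### A.3 Proof of Theorem 4.1.1

Let $t_0=0$, $t_j=32^j$ for $j\ge1$, and $I_j=(t_{j-1},t_j]$. The environment $\mathbb P_0$ draws a fresh $x\sim X_0$ for each block and uses independent Bernoulli losses with means $\mu_x$ throughout that block. Let $N_j$ count the episodes of $I_j$ that enter the leaves.

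Fix $j$ with $3(R/\epsilon+N)\le t_j\le T$. Let $\mathbb P_1$ agree with $\mathbb P_0$ before $I_j$, use $x\sim X_1$ in $I_j$, and use zero losses afterwards. Both environments are oblivious.

**Indistinguishability.** We claim that
$$\mathbb P_1(N_j\le N)\ge\mathbb P_0(N_j\le N)-0.04.\tag{4}$$
Simulate the learner to the end of $I_j$. Within $I_j$, stop and reject at the $(N+1)$-st entry, or upon the $(m+1)$-st arrival at any one leaf, before a loss is observed there. Otherwise accept.

This procedure makes at most $m$ tosses from each row of the current matrix. For the unconditioned laws, change the priors from $\nu_0$ to $\nu_1$ one row at a time, treating the past and all other rows as internal randomness. By Lemma A.2, the acceptance probability changes by at most $0.01$ in total. The two conditionings add at most $0.02$.

Acceptance implies $N_j\le N$. Conversely, $N_j\le N$ implies acceptance unless the first $N$ uniform draws of a leaf hit some leaf more than $m$ times. By Chernoff's bound, that event has probability at most $ne^{-m/6}\le0.01$. This proves (4).

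**Using robustness.** Suppose that $\mathbb P_0(N_j>N)<\frac14$. Then $\mathbb P_1(N_j\le N)\ge0.7$. Under $\mathbb P_1$, compare the learner with the policy that is optimal for the mean in $I_j$. This policy depends only on the environment's draws, so robustness applies after conditioning on them.

Each earlier episode contributes at least $-6\epsilon$ to the expected regret. Each episode of $I_j$ contributes at least $\epsilon$ times the probability of playing $0$ at $s_0$. Therefore
$$R\ge0.7\epsilon\big(\tfrac{31}{32}t_j-N\big)-6\epsilon\,\tfrac{t_j}{32}\ge\epsilon(0.49t_j-0.7N)>R,$$
a contradiction.

Hence $\mathbb E_0N_j\ge N/4$, and the block contributes at least $\epsilon N/2$ to $\mathrm{Reg}_T(\pi^\star)$ under $\mathbb P_0$. At least $\log_{32}\frac{T}{96(R/\epsilon+N)}$ blocks qualify, and the others contribute nonnegatively. Since $N=\Theta(n^2/(\epsilon^2\ln n))$ and $N\le n^2/\epsilon^2$, the claimed bound holds under $\mathbb P_0$.

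The losses under $\mathbb P_0$ are identically distributed, and they satisfy (1) by averaging over the matrices. Fixing matrices whose regret is at least the average gives the independent sequence in the theorem. ∎

### A.4 Proof of Corollary 4.1.4

The policy $\pi'$ is optimal for $\mu$, so it does not deviate and $q^{\pi'}=q^{\pi^\star}$. The right side of (2) for $(\pi',\Delta')$ vanishes for non-deviating deterministic policies, and it is at most $32\epsilon$ for deviating ones. Every member of $\mathcal K_{32\epsilon}$ thus satisfies (2) with $(\pi',\Delta')$. Apply Theorem 4.1.1 with $32\epsilon$ and $R=T^{3/4}$, and let $T\to\infty$. ∎

## Appendix B: The Upper Bounds

### B.1 Auxiliary Lemmas

**Lemma B.1.** (a) There is a test using $O(n(n+\ln T)/\eta^2)$ episodes that passes $P^\circ$ with probability at least $1-1/T$, and passes any $P$ that is not close with probability at most $1/T$.

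(b) From $O(n^2\ln(nG)/\eta^2)$ episodes one can compute $\hat\mu\in\mathcal K_\epsilon$ with the following property. On $P^\circ$ with i.i.d. losses of mean $\mu\in\mathcal K_\epsilon$, we have $\|\hat\mu-\mu\|_\infty\le\eta$ with probability at least $1-1/G$.

*Proof.* All implied constants in the sample sizes are sufficiently large.

(a) Play each action at $s_0$ for $\Theta((n+\ln T)/\eta^2)$ episodes. By Hoeffding's inequality and a union bound over actions and subsets of $S_1$, all empirical next-state laws have total variation error at most $\eta/2$, except with probability $1/(2T)$. Require them to be within $\eta/2$ of $P^\circ$. Then play action $1$ another $\Theta(n\ln(nT))$ times and require every leaf to have frequency at least $\frac3{4n}$. Chernoff's bound shows that this check errs with probability at most $1/(2T)$.

(b) Let $M=\Theta(\ln(nG)/\eta^2)$. Play each pair at $s_0$ and $u_0$ for $M$ episodes. For each $a$, play action $1$ followed by $a$ for $2nM$ episodes. With probability at least $1-1/G$, every pair is seen at least $M$ times and its empirical mean has error at most $\eta/2$. Output a nearest point of $\mathcal K_\epsilon$ in the sup norm, giving unseen pairs the empirical mean $\frac12$. ∎

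We next record a concentration bound for one block. Suppose $P$ is close, and condition on the past and on the ranks. Number the block's episodes from $1$, and imagine its probes continuing for all $h$ episodes.

Each episode records a probe of $i$ with probability $\kappa_ip_i$, where $\kappa_i\ge\frac12$ does not depend on time and equals $1$ on $P^\circ$. For fixed or independent losses, $\hat D_t(i)$ has independent increments. Their total variance is at most $\kappa_ih/p_i=\kappa_i\theta_i^2/\iota$. If $\theta_i\le h$, each has magnitude at most $1/p_i\le\theta_i/\iota$. The maximal Bernstein inequality then gives
$$\Pr\Big[\max_{t\le h}|\hat D_t(i)-\mathbb E\hat D_t(i)|\ge y\theta_i\Big]\le2\exp\Big(-\frac{\iota y^2}{2\kappa_i+2y}\Big).\tag{5}$$

**Lemma B.2.** Fix a loss sequence, a close $P$ and a deterministic $\pi$. Within a block, let $D_t(i)=\sum_{t'\le t}(\hat\mu(i)-\ell_{t'}(i))$, and let $\sigma$ be the last episode actually played. With occupancy measures taken under $P^\circ$, and conditionally on the past,
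$$\mathbb E\sum_i\big(q^\pi(i)+q^{\pi^\star}(i)\big)|D_\sigma(i)|\le C_0\eta h$$
for a universal constant $C_0$.

*Proof.* The sum consists of four terms $Y_\sigma$. Each $Y_t$ is either $|D_t(i)|$ for a pair at $s_0$ or $u_0$, or $\frac1n\sum_{j\ge1}|D_t(u_j,\pi(u_j))|$. Fix $z\ge64$ and put $v=\sqrt z$. Let $t$ be the first time at which $Y_t\ge z\eta h$, if there is one. This time is deterministic.

We claim that some pair has $|D_t(i)|\ge v\theta_i$, except with probability $e^{-(v-1)/2}$ over the ranks. This is certain for the first kind of term, since the rank is $1$. For the second kind, let $y_j=|D_t(u_j,\pi(u_j))|/(\eta h)$, so that $\sum_jy_j\ge zn$. The ranks at different leaves are independent and uniform. The failure probability is therefore
$$\prod_j\Big(1-\frac{\lfloor y_j/v\rfloor}{n+1}\Big)_+\le\exp\Big(-\frac{n(v-1)}{n+1}\Big)\le e^{-(v-1)/2}.$$

Such a pair has $\theta_i\le h$, because $|D_t(i)|\le h$. Also $\mathbb E\hat D_t(i)=\kappa_iD_t(i)$. Apply (5) with $y=\kappa_iv/2\ge2$. Except with probability $2e^{-v/10}$, we get $|\hat D_t(i)|\ge2\theta_i$, and hence $\sigma\le t$. Thus
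$$\Pr\big[Y_{\sigma-1}\ge z\eta h\big]\le e^{-(\sqrt z-1)/2}+2e^{-\sqrt z/10}.$$
Integrate over $z$, and use $Y_\sigma\le Y_{\sigma-1}+1$ and $\eta h\ge1$. ∎

### B.2 Proof of Theorem 4.1.2

**Adversarial world.** Fix any loss sequence and a deterministic $\pi$. We bound the expected regret before the handover by $\mathrm{poly}(n,1/\epsilon)\ln^2T$. Adding the guarantees of $\mathcal B$ then proves the first statement.

The episodes of Step 1 fit within this bound. So do the probes, whose expected number is at most $5nJ\iota/\eta^2$. If $P$ is not close, Step 2 is reached with probability at most $1/T$ and contributes at most $2$. For close $P$, it remains to bound the expectation of
$$\Sigma=\sum_{t\text{ in Step 2}}\big(\ell_t(\pi^\star)-\ell_t(\pi)\big).$$

*Case 1: $\pi$ does not deviate.* Each term is at most $\lambda=1-P(u_0|s_0,0)$. Each episode triggers a handover with probability at least $\lambda/2$. Hence $\mathbb E\Sigma\le2$.

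*Case 2: $\pi$ deviates.* Under $P^\circ$ we have $\hat\mu(\pi)-\hat\mu(\pi^\star)\ge\epsilon$. Replacing $P$ by $P^\circ$ changes each policy's loss by at most $\eta$. Let $H_+$ be the total length of the completed blocks, and $H_-$ the total planned length of all other started blocks. Lemma B.2 gives
$$\mathbb E\Sigma\le\mathbb E\big[C_0\eta(H_++H_-)-(\epsilon-2\eta)H_+\big].$$
Treat an interrupted last block as aborted. The final value of $h$ is then $h_1+H_+-H_-/2>0$, so $H_-\le2h_1+2H_+$. By the choice of $\eta$,
$$\mathbb E\Sigma\le2C_0\eta h_1\le\epsilon h_1=O(Gn\ln n/\epsilon).$$

**I.i.d. losses on $P^\circ$.** Playing $\pi^\star$ costs nothing, and any other episode costs at most $32\epsilon$. Step 1 and the probes therefore cost the amount stated in the theorem. It remains to show that handovers contribute $O(1)$.

Except with probability $1/T+1/G$, the test passes and $\|\hat\mu-\mu\|_\infty\le\eta$. In that case $|\mathbb E\hat D_t(i)|\le\eta h\le\theta_i$. By (5) with $y=\kappa_i=1$, each block aborts with conditional probability at most $2(n+2)^2e^{-\iota/4}=0.1$.

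Hence $\log_2h$ dominates a $\pm1$ random walk that steps up with probability $0.9$. It falls below $\log_2h_{\min}$ with probability at most $9^{-\log_2G}\le1/G$.

If all $J$ blocks finish, the net rise of $\log_2h$ is at most $\log_2(2T)\le0.15J$, because a completed block has length at most $T$. The walk has mean rise $0.8J$, so by Hoeffding's inequality this has probability at most $e^{-0.2J}\le1/T$.

Finally, $\pi^\star$ never misses $u_0$ on $P^\circ$. A handover thus has probability at most $2/T+2/G$, and it costs at most $\min\{G,2T\}$. ∎

### B.3 Proof of Theorem 4.1.3

Run the test of Lemma B.1(a), and hand over if it fails. Then play $N'=\Theta(n(n\ln n+\ln T)/\epsilon^2)$ episodes. In each, draw $a\in A$ and one of three types uniformly at random. The three types play the action sequences $(a,0)$, $(0,a)$ and $(1,a)$.

For a deterministic $\pi$, an episode's estimate is $3(n+1)$ times the following quantity:

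- the first loss, if the type is the first and $a=\pi(s_0)$;
- the second loss, if $a$ is the action of $\pi$ at the state reached, and the type is the second when $\pi(s_0)=0$ or the third when $\pi(s_0)\ne0$;
- zero otherwise.

For close $P$, this estimates $\mu_t(\pi)$ with bias at most $2\eta$. Its range and variance are $O(n)$. Apply Bernstein's inequality and a union bound over the $(n+1)^{n+2}$ deterministic policies. With probability at least $1-1/T$, every averaged estimate is within $\epsilon/5$ of the policy's average mean loss over these episodes.

If the estimate of $\pi^\star$ is at least $\epsilon/2$ below that of every deviating policy, commit to $\pi^\star$ until it misses $u_0$, and then hand over. Otherwise hand over at once.

On $P^\circ$ with means in $\mathcal K_\epsilon$, the algorithm commits with probability at least $1-2/T$. Its regret is $O(\epsilon N')$, as claimed.

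Now consider any environment satisfying (2), with optimal policy $\pi'$. This policy also minimizes the average mean loss. Except with probability $2/T$, committing therefore implies that $\pi'$ does not deviate. As in Case 1 above, the committed episodes then cost $O(1)$ in expectation. The initial episodes and $\mathcal B$ contribute $O(\ln^2T)$. ∎

## Appendix C: Proof of Theorem 4.1.5

Let $\mathcal D=\{(s,a):a\ne\pi^\star(s)\}$ and $\mu=\frac12+\Delta$, so that $\mu(\pi)-\mu(\pi^\star)=\langle q^\pi,\Delta\rangle$. Fix a large $T$. Let $v(i)\ln T$ be the given algorithm's expected number of visits to $i$ under $\mu$. Define
$$g(i)=\frac1{10\sqrt{|S|(v(i)+1)}}\quad\text{for }i\in\mathcal D,$$
and $g=0$ elsewhere. We claim that $\langle q^\pi,g\rangle\le\langle q^\pi,\Delta\rangle$ for all $\pi$.

Suppose a deterministic $\pi$ violates this. It visits $\mathcal D$ with positive probability, so $\langle q^\pi,\Delta\rangle\ge\gamma$, where $\gamma$ is the least positive gap of a deterministic policy. Obtain $\mu'$ from $\mu$ by subtracting $2g$ on the pairs $(s,\pi(s))$. Then $\mu'(\pi)\le\mu'(\pi^\star)-\gamma$, and all means lie in $[\frac14,\frac34]$. At most $|S|$ pairs change, so the laws of the two interactions satisfy
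$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\le\ln T\sum_{i\text{ changed}}v(i)\cdot\tfrac{16}3(2g(i))^2\le0.22\ln T.$$

Let $E$ be the event $\sum_t\langle q^{\pi_t},\Delta\rangle\le\gamma\Delta_{\min}T/2$. Since $\mu'(\pi_t)\ge\mu'(\pi^\star)-\langle q^{\pi_t},\Delta\rangle/\Delta_{\min}$, the total suboptimality under $\mu'$ is at least $\gamma T/2$ on $E$. Robustness and Markov's inequality give
$$\mathbb P_\mu(E^c)+\mathbb P_{\mu'}(E)=O(T^{-1/4}).$$
The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-\mathrm{KL}}\ge\frac12T^{-0.22}$. For large $T$ this is a contradiction, which proves the claim.

Summing the claim over the learner's episodes gives
$$\Phi\ge\langle v,\Delta\rangle\ge\langle v,g\rangle=\sum_{i\in\mathcal D}\Big(\frac1{100|S|\,g(i)}-g(i)\Big).$$
Hence $\sum_{i\in\mathcal D}1/g(i)\le100|S|(\Phi+|S||A|)$. By the claim, every sequence that satisfies (2) with $\Delta$ also satisfies it with $g$. The theorem of Dann, Wei and Zimmert stated in Section 2, applied with the gap function $g$, completes the proof. ∎
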